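# A Sharp Phase Transition for Contrastive Learning with Refined and Mixed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The SANE method of Zhou, Xiong, Yuan and Hoi combines the usual contrastive loss, with weight $1-\lambda$, and a loss on mixed queries with refined soft labels, with weight $\lambda$. We ask which arrangement of keys this objective prefers. For a large dictionary of $N$ unit keys in even dimension $d\ge4$, any $\lambda\in(0,1]$, and temperature $\tau\to0$, we prove that the minimum over unconstrained features is

$$\log N-\Big(\tfrac{d-2}{2}\max\{1-\lambda,\tfrac12\}+o(1)\Big)\log\tfrac1\tau .$$

There is thus a phase transition at exactly $\lambda=1/2$, independent of the refinery and mixup parameters. Below it, mixed queries do no better than uniform guessing to leading order. Above it, they are informative, but the keys occupy at most $d/2-1$ of the $d-1$ dimensions of the sphere. The main tool is a Santaló-type inequality for the conditional entropies of approximately monotone random pairs.

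## 1 Introduction

Contrastive learning scores a unit query against a dictionary of unit keys and applies a softmax. With one-hot labels and many negatives, it favors keys spread uniformly over the sphere [2]. SANE [1] changes the labels in two ways. Its self-labeling refinery moves label mass to nearby keys, and its momentum mixup forms a query from two images and mixes their labels.

**Motivation.** Zhou et al. [1] study how accurate their labels are. We study what the keys must look like for a softmax to produce those labels. A mixed label puts mass on two unrelated keys. At low temperature, both must lie near one supporting hyperplane of the convex hull of the dictionary, which fails for uniform keys. The two terms of the SANE loss share a dictionary, so they compete for its geometry. How much can one dictionary give to both terms, and which term wins?

**Contributions.** Call $\log N$ minus the cross-entropy the *gain* of a query. Let $G_1$ and $G_2$ be the best average gains of ordinary and mixed queries. Our first result, Theorem 1, shows that every dictionary satisfies

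$$G_1+G_2\le\big(\tfrac{d-2}2+o(1)\big)\log\tfrac1\tau,\qquad G_2\le\big(\tfrac{d-2}4+o(1)\big)\log\tfrac1\tau .$$

No regularity of the keys is assumed, and they may depend on $\tau$.

Our second result, Theorem 2, matches these bounds and locates the phase transition. Keys on an equator are asymptotically optimal for $0<\lambda\le1/2$. For $\lambda\ge1/2$ and even $d$, the optimum is approached by unions of patches of dimension $d/2-1$. In this second phase, the optimal gain equals that of plain contrastive learning in dimension $d/2$, to leading order.

The same proofs give the sharp exponent for the number of unit vectors of which a fixed fraction of pairs form edges with a given margin (Corollary 1).

**Other Related Work.** Mixed contrastive labels also appear in MixCo [3] and i-Mix [4]. Fisher, Meng and Papyan [5] compute optimal features for supervised mixup. They assume that the classifier is a regular simplex, which needs $d\ge N-1$. Here $N\gg d$, and the arrangement is the unknown.

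Neighborly polytopes [6] have been connected to top-$k$ retrieval [7] and to ambiguous softmax targets [8]. Weller et al. [9] show that retrieving all pairs with margin $\varepsilon$ requires $\binom N2\le(1+2/\varepsilon)^d$. Margin and dimension are studied further in [7, 10]. Kalai and Wigderson [11] study manifolds on which all small subsets have a supporting hyperplane touching only that subset. We need this only for most pairs.

The closest tools come from convex approximation. A bounded convex body has $O(\varepsilon^{-(d-1)/2})$ essentially different caps of width $\varepsilon$, and admits an approximating polytope with that many faces [12]; see also [13]. We borrow from [12] the idea that corresponding primal and dual regions have reciprocal volumes. Those bounds count single regions, or faces of one chosen polytope. Locating the transition requires a joint bound for a key's region and an incident chord's region. To our knowledge, this bound and the optimal loss are new.

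## 2 Inspiration: A Trade-off Between the Two Terms of SANE

**Review of SANE.** Let $Z=(z_1,\dots,z_N)$ be keys in $S^{d-1}$, and put $\beta=1/\tau$. A unit query $u$ predicts the probabilities $\pi_l(u)\propto e^{\beta\langle u,z_l\rangle}$. Its cross-entropy against a label $y$ is $\log N-S_u(\sum_ly_lz_l)$, where

$$S_u(x)=\beta\langle u,x\rangle-\log\Big(\frac1N\sum_le^{\beta\langle u,z_l\rangle}\Big).$$

Write $J(x)=\max_{|u|=1}S_u(x)$. Since $S_u(z_l)=\log(N\pi_l(u))$, we have $J\le\log N$ on $\operatorname{conv}Z$. Taking $u=z_i$ shows that $J(z_i)\ge0$.

The refinery uses the probability vector $p_{il}\propto e^{\beta\langle z_i,z_l\rangle/\tau'}$, with $\tau'\in(0,1]$, and its restriction $q_i$ to $l\ne i$, renormalized. The refined label and its barycenter are

$$\bar y_i=(1-a_i-b_i)e_i+a_ip_i+b_iq_i,\qquad \bar z_i=\sum_l\bar y_{il}z_l,$$

where $e_i$ is the one-hot label. We allow any measurable rule for the weights with $a_i,b_i\ge0$ and $1-a_i-b_i\ge\omega>0$. The confidence rule of [1], with parameter $\mu$, has $\omega=1/(1+2\mu)$. The choice $a_i=b_i=0$ gives unrefined mixup. We compute the refinery's similarities from key features, which are the features of the positives computed in Algorithm 1 of [1].

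A mixed query has label $\theta\bar y_i+(1-\theta)\bar y_k$, where $\theta\sim\mathrm{Beta}(\kappa,\kappa)$ and we take $k\ne i$. Define

$$G_1=\mathbb E_i\,J(z_i),\qquad G_2=\mathbb E_{i\ne k}\,\mathbb E_\theta\,J\big(\theta\bar z_i+(1-\theta)\bar z_k\big).$$

With optimal queries, the SANE loss and its infimum are

$$\mathcal L(Z)=\log N-(1-\lambda)G_1-\lambda G_2,\qquad \mathcal L^*=\inf_Z\mathcal L(Z).$$

For i.i.d. images the keys are exchangeable. Hence $\mathcal L^*$ bounds the expected SANE loss of every fixed pair of encoders from below.

**Trade-off Analysis.** We work in the following regime, which includes all dictionaries of size polynomial in $1/\tau$.

**Assumption 1.** The parameters $d\ge3$, $\tau'$, $\omega$ and $\kappa$ are fixed, $\beta\to\infty$, $N\ge3$, and $\log\log N=o(\log\beta)$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\Delta=(\log\beta)^{3/4}+\log\log N$. Uniformly over $Z$:*

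1. *$G_1+tG_2\le\frac{d-2}2\log\beta+O(\Delta)$ for each fixed $t\in(0,1]$.*
2. *$G_2\le\frac{d-2}4\log\beta+O(\Delta)$.*
3. *$G_1\le\frac{d-1}2\log\beta+O(\Delta)$.*

Appendix B contains the proof. Part 3 has the familiar exponent from convex approximation and serves as a baseline.

For intuition, suppose the keys fill a smooth $r$-dimensional manifold. An ordinary query locates its key to within $\sqrt\tau$, and so gains $\frac r2\log\beta$. A mixed query must be orthogonal to two tangent spaces and to the chord between them. These are $2r+1$ conditions on a nonzero vector, which suggests $r\le(d-2)/2$. This is the dimension count behind Terracini's lemma on secant varieties. The work in Theorem 1 is to handle dependent conditions and arbitrary keys, whose structure may change from scale to scale.

Uniform keys attain the bound in part 3, but they are very poor for mixed queries. If the empirical law of the keys tends to the uniform law, then $J(x)\le\log N-\beta(1-|x|-o(1))$. A mixed barycenter satisfies $1-|x|^2\ge\omega^2\theta(1-\theta)|z_i-z_k|^2$. Therefore $G_2\le-c\beta$ for some $c>0$.

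## 3 Optimal Key Geometry for SANE

### 3.1 Neighborly Key Distributions

**Methodology.** We seek distributions for which almost every pair of keys lies on a supporting hyperplane, and most of these hyperplanes touch nowhere else.

**Definition 1.** A probability measure $\varrho$ on $S^{d-1}$ with support $\mathcal M$ is *$(r,\delta)$-neighborly* if the following hold for some constants $c,C>0$.

- For $z\in\mathcal M$ and $0<s\le1$, we have $cs^r\le\varrho(B(z,s))\le Cs^r$.
- For almost every pair $(z,z')$ there is a measurably chosen unit vector $u$ such that
$$0\le\langle u,z-w\rangle=\langle u,z'-w\rangle\le C\operatorname{dist}(w,\{z,z'\})^2\quad\text{for all }w\in\mathcal M.\tag{1}$$
- On a set of pairs of probability at least $1-\delta$, this vector also satisfies
$$\langle u,z-w\rangle\ge c\operatorname{dist}(w,\{z,z'\})^2\quad\text{for all }w\in\mathcal M.\tag{2}$$

The uniform law on an equator is $(d-2,1)$-neighborly, with $u$ a pole. Its mixed queries predict the uniform distribution. Informative mixed queries are possible at half that dimension.

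**Proposition 1.** *For every even $d\ge4$ and every $\delta\in(0,1)$, there is a $(\frac d2-1,\delta)$-neighborly measure on $S^{d-1}$.*

The construction, given in Appendix C, attaches small transverse patches to the trigonometric moment curve in $\mathbb R^4$.

### 3.2 The Phase Transition

Call a sequence of dictionaries *near-optimal* if $\mathcal L(Z)\le\mathcal L^*+o(\log\beta)$.

**Theorem 2.** *Suppose Assumption 1 holds and $N\ge\beta^d$. Fix $\lambda\in(0,1]$, and assume that $d$ is even if $\lambda>1/2$. Then*

$$\mathcal L^*=\log N-\Big(\frac{d-2}2\max\Big\{1-\lambda,\frac12\Big\}+o(1)\Big)\log\beta .$$

*Every near-optimal sequence has the following properties.*

1. *If $\lambda<1/2$, then $G_1=(\frac{d-2}2+o(1))\log\beta$ and $G_2=o(\log\beta)$.*
2. *If $\lambda>1/2$, then $G_2=(\frac{d-2}4+o(1))\log\beta$ and $G_1\le(\frac{d-2}4+o(1))\log\beta$. Moreover, the grid cube of side $\sqrt\tau$ containing a uniformly chosen key has entropy at most $(\frac d2-1+o(1))\log(1/\sqrt\tau)$.*

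*For $\lambda=0$, we have $\mathcal L^*=\log N-(\frac{d-1}2+o(1))\log\beta$.*

Appendix C contains the proof. In terms of the dimension resolved by ordinary queries, any positive mixup weight costs one dimension. Raising it further changes neither gain to leading order until $\lambda=1/2$, where half of the remaining dimensions are lost at once. The refinery cannot move this threshold while the one-hot label keeps a fixed positive weight.

There is also a purely geometric consequence. Call $\{i,k\}$ an *$\varepsilon$-edge* if some unit vector $u$ satisfies $\langle u,z_i\rangle=\langle u,z_k\rangle\ge\langle u,z_l\rangle+\varepsilon$ for all $l\ne i,k$.

**Corollary 1.** *Fix an even $d\ge4$ and $\rho\in(0,1)$. As $\varepsilon\to0$, the largest number of unit vectors in $\mathbb R^d$ for which at least a fraction $\rho$ of the pairs are $\varepsilon$-edges is $\varepsilon^{-(d-2)/4+o(1)}$.*

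For comparison, the packing argument of [9] gives the exponent $d/2$ for this quantity.

**Limitation Discussion.** For odd $d$ and $\lambda>1/2$, we only place the coefficient of $\log\beta$ between $\max\{(1-\lambda)\frac{d-2}2,\frac{d-3}4\}$ and $\frac{d-2}4$.

The results concern the objective and do not describe training dynamics. Measurable encoders realize our constructions if the image law is atomless and every input determines its source images. This model does not distinguish momentum mixup from ordinary mixup with the same labels.

Finally, fixed $d$ with $\tau\to0$ is far from the experimental setting of [1]. Their ablation performs best at $\lambda=0.5$, but we do not claim that Theorem 2 explains this.

## 4 Conclusion

We determined the leading low-temperature behavior of the SANE objective in every even dimension $d\ge4$. Its two terms share a total gain of $\frac{d-2}2\log(1/\tau)$. For $0<\lambda<1/2$, all of it goes to ordinary queries. For $\lambda>1/2$, mixed queries receive half, and the keys lose half of their dimensions. The exact coefficient in the second phase remains open for odd $d$.

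## A Structure of the Appendix

Appendix B proves Theorem 1. It gives preliminaries, a roadmap and the auxiliary statements, then deduces the theorem, and finally proves those statements. Appendix C proves the results of Section 3.

We write $H$ for Shannon entropy, $h$ for differential entropy and $I$ for mutual information. Constants $c,C$ may change from line to line and never depend on $\beta$, $N$ or $Z$. We always take $\beta$ sufficiently large.

## B Proofs of the Results in Section 2

### B.1 Preliminaries

**A barrier.** Let $K=\operatorname{conv}Z+B(0,\tau)$. By [14, Theorem 2.5.1], $K$ has a self-concordant barrier $F$ with parameter $\nu\le Cd$. Its Hessian is positive definite, so $\nabla F$ is injective. Write $\|v\|_x^2=v^\top\nabla^2F(x)v$. For $x\in\operatorname{int}K$, the following standard facts hold [15, §§4.1–4.2].

- **(B1)** If $\|y-x\|_x<1$, then $y\in\operatorname{int}K$.
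- **(B2)** If $s=\|y-x\|_x<1$, then $(1-s)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-s)$ for all $v$.
- **(B3)** $\langle\nabla F(x),y-x\rangle\le\nu$ for all $y\in K$.
- **(B4)** If $y\in K$ and $\langle\nabla F(x),y-x\rangle\ge0$, then $\|y-x\|_x\le\nu+2\sqrt\nu$. In particular, $x\pm v\in K$ implies $\|v\|_x\le C$.

By (B1), an affine function $g\ge0$ on $K$ satisfies

$$|g(y)-g(x)|\le\|y-x\|_x\,g(x)\qquad(y\in\mathbb R^d).\tag{3}$$

**Cells.** Let $E(x)=\{y:\|y-x\|_x<1/20\}$. Choose a maximal set $\mathcal N\subset\operatorname{conv}Z$ whose ellipsoids are pairwise disjoint. It is finite by compactness. To each $x\in\operatorname{conv}Z$, assign a *cell* $[x]\in\mathcal N$ such that $E([x])$ meets $E(x)$.

Applying (B2) twice through a common point shows that $\|y-x\|_x\le1/3$ for $y\in E([x])$. Thus every affine $g\ge0$ on $K$ satisfies

$$g(x)/2\le g(y)\le2g(x)\qquad(y\in E([x])).\tag{4}$$

In particular, such a point $y$ is at distance at least $\tau/2$ from $\partial K$. So (B3) gives $|\nabla F(y)|\le2\nu\beta$.

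Let $V$ be any random cell, and let $X$ be uniform on $E(V)$. Disjointness gives $h(X)=H(V)+\mathbb E\log\operatorname{vol}E(V)$. A change of variables and (B2) give $h(\nabla F(X))=h(X)-2\,\mathbb E\log\operatorname{vol}E(V)+O(1)$. Therefore

$$h(X)+h(\nabla F(X))=2H(V)+O(1),\qquad h(\nabla F(X))\le d\log\beta+C.\tag{5}$$

For a unit vector $e$, the function $f_e(x)=1+\tau-\langle e,x\rangle$ is nonnegative on $K$. Since $|x|\le1+\tau$ on $K$,

$$f_e(z_l)=\tau+\tfrac12|z_l-e|^2,\qquad |x-e|^2\le2f_e(x)+\tau^2\quad(x\in K).\tag{6}$$

Taking $e=z_i$ and using (4), we obtain

$$\big||x|-1\big|\le\tau,\qquad |x-z_i|\le3\sqrt\tau\qquad(x\in E([z_i])).\tag{7}$$

**Relevant pairs.** Fix $\theta\in(0,1)$ and $t\in(0,1]$. Set

$$L_0=\log N+\log\beta,\qquad L=\frac{5L_0}{t\theta(1-\theta)},$$

$$x_{ik}=\theta\bar z_i+(1-\theta)\bar z_k,\qquad m_{ik}=\tfrac12(\bar z_i+\bar z_k).$$

All dependence on $\theta$ and $t$ below is through $L$. Call $(i,k)$ *relevant* if $i\ne k$ and $J(x_{ik})+J(x_{ki})\ge-2t^{-1}\log N$.

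For every unit $u$, the function $g_u=\log N+1-S_u$ is nonnegative on $K$. Suppose $(i,k)$ is relevant and $u$ attains $J(x_{ik})$. Then $J(x_{ik})\ge-3t^{-1}\log N$, so $g_u(x_{ik})\le5L_0/t$. Nonnegativity gives $g_u(m_{ik})\le L/2$. By (4),

$$g_u\le L\quad\text{on }E([m_{ik}]).\tag{8}$$

Let $\mathcal R$ be any symmetric set of relevant pairs. Draw $i,k$ independently and uniformly, and let $\chi$ indicate that $(i,k)\in\mathcal R$. Define $(V,W)=([z_i],[m_{ik}])$ if $\chi=1$, and $(V,W)=(*,*)$ otherwise.

### B.2 Proof Roadmap

Each cell needs only $L^{O(1)}$ different queries. This bounds the gains by the entropy of $(V,W)$. Identity (5) converts that entropy into conditional entropies of a point $X$ near a key and a normal vector $P$ of a chord through that key.

Convexity makes $(X,P)$ approximately monotone, and Proposition 2 bounds the conditional entropies of any such pair. An entropic Santaló inequality for unconditional entropies appears in [16]. Our proof selects scales with little mutual information, in the spirit of the entropy decrement argument [17].

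### B.3 Auxiliary Results

**Lemma 1.** *For every $l$, we have $\sum_i\bar y_{il}\le C\log N$. For $k\ne i$, we have*

$$\sum_l\bar y_{il}|z_l-z_i|^2\le|z_k-z_i|^2+2\tau\log N.$$

**Lemma 2.** *Fix $C_0$. Each $v\in\mathcal N$ has a probability vector $\phi_v$ on $\{1,\dots,N\}$ with the following property. If $y$ is a label with barycenter $x$, $\|x-v\|_v\le C_0$, and $g_u(v)\le L$, then*

$$S_u(x)\le\sum_ly_l\log(N\phi_v(l))+C\log L.$$

**Proposition 2.** *Let $(X,P)$ have a bounded density on $\mathbb R^d\times\mathbb R^d$, with $|X|\le C_0$ and $|P|\le C_0\beta$. Suppose that any two realizations satisfy $\langle X-X',P-P'\rangle\ge-C_0$.*

1. *We have $h(X|P)+h(P|X)\le C(\log\beta)^{3/4}$.*
2. *Let $\sigma\in[1/\beta,1]$, and let $\psi$ be a quadratic polynomial with coefficients bounded by $C_0$. Suppose each realization $(X,P)$ has a partner $w$, with $|w|\le C_0$, such that*
$$|\psi(X)|\le C_0\sigma,\qquad\langle\nabla\psi(X),w-X\rangle\le-1/C_0,\qquad\langle w-X',P-P'\rangle\ge-C_0$$
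*for all realizations $(X',P')$. Then $h(X|P)+h(P|X)\le\log\sigma+C(\log\beta)^{3/4}$.*

*The constant $C$ depends only on $d$ and $C_0$.*

**Proposition 3.** *The cells defined in B.1 satisfy*

$$H(V,W)\le\mathbb P(\chi=1)\,\frac{d-2}2\log\beta+C\big((\log\beta)^{3/4}+\log L\big).$$

### B.4 Proof of Theorem 1

Let $\phi_*$ be uniform. Since $J(z_i)\ge0$, (4) shows that Lemma 2 applies to $x=z_i$, its optimal query, and $v=[z_i]$. Gibbs' inequality then gives

$$\mathbb E[\chi J(z_i)]\le\mathbb E\log(N\phi_V(i))+C\log L\le I(i;V)+C\log L\le H(V)+C\log L.\tag{9}$$

By (B4), $\|\bar z_i-\bar z_k\|_{m_{ik}}\le C$. Together with (B2) and (8), this shows that Lemma 2 applies to $x=x_{ik}$ and $v=[m_{ik}]$ whenever $\chi=1$. Given $(i,k)$, draw $l$ from $\bar y_i$. Since $W$ is symmetric in $i$ and $k$,

$$\mathbb E[\chi J(x_{ik})]\le\mathbb E\log(N\phi_W(l))+C\log L\le\log N-H(l)+I(l;W)+C\log L.$$

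Lemma 1 gives $H(l)\ge\log N-\log(C\log N)$. Data processing gives $I(l;W)\le I(i;W)$. Hence

$$\mathbb E[\chi J(x_{ik})]\le I(i;W)+C\log L.\tag{10}$$

By symmetry and independence, $I(i;W)=I(k;W)\le I(k;W|i)=H(W|i)$. Also, $V$ is a function of $(i,\chi)$, so $H(W|i)\le H(W|V)+\log2$. It follows that

$$2I(i;W)\le H(W)\le H(V,W),\qquad H(V)+I(i;W)\le H(V,W)+\log2.\tag{11}$$

Now let $\mathcal R$ contain all relevant pairs. For any other pair with $i\ne k$, both $J(x_{ik})+J(x_{ki})$ and $J(z_i)+J(z_k)+tJ(x_{ik})+tJ(x_{ki})$ are negative. Discarding these pairs can only increase the averages in parts 1 and 2. Conditioning on $i\ne k$ multiplies the remaining averages by $N/(N-1)$, which adds at most $2\log N/(N-1)\le2$.

Combining (9)–(11) with Proposition 3 proves parts 1 and 2 for fixed $\theta$, with error $C((\log\beta)^{3/4}+\log L)$. We then integrate over $\theta$, using $\mathbb E\log\frac1{\theta(1-\theta)}<\infty$.

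For part 3, use (9) with $V=[z_i]$, without the indicator, and with $\theta=1/2$. By (7), a uniform point $X$ of $E(V)$ has $h(X)\le\log(C\tau)$. Then (5) gives $2H(V)\le(d-1)\log\beta+C$. ∎

### B.5 Proofs of the Auxiliary Results

#### Proof of Lemma 1

The first claim uses Stone's cone argument [18]. Partition the keys with $i\ne l$ among $C$ cones with apex $z_l$ and angular diameter at most $\pi/3$. Order each cone by increasing distance from $z_l$.

If $z_i$ is the $j$-th key in its cone, all earlier keys are at least as close to $z_i$ as $z_l$ is. Therefore $\bar y_{il}\le q_{il}\le1/j$. Summing proves the claim.

A distribution $y_l\propto e^{-D_l}$ on at most $N$ indices satisfies

$$\sum_ly_lD_l=H(y)-\log\sum_le^{-D_l}\le\log N+\min_lD_l.$$

Apply this to $p_i$ and $q_i$, with $D_l=\beta|z_l-z_i|^2/(2\tau')$, to get the second claim. ∎

#### Proof of Lemma 2

Give the $(d+1)$-dimensional space of affine functions the supremum norm on $\{x:\|x-v\|_v\le C_0\}$. By (3), the functions $g_u$ with $g_u(v)\le L$ have norm at most $CL$. They therefore contain a $1$-net indexed by at most $(CL)^{d+1}$ unit queries.

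Let $\phi_v$ be the average of $\pi(u')$ over these queries, or the uniform vector if there are none. For a net query $u'$ approximating $u$,

$$S_u(x)\le1+\sum_ly_l\log(N\pi_l(u'))\le\sum_ly_l\log(N\phi_v(l))+C\log L.\qquad∎$$

#### Proof of Proposition 2

**Step 1: a counting bound.** Let $A,B\subset\mathbb Z^D\cap[-CM,CM]^D$. Let $S\subset A\times B$ have density $\alpha>0$. Suppose that

$$\langle\xi-\xi',\zeta-\zeta'\rangle\ge-CM\tag{12}$$

for all $(\xi,\zeta),(\xi',\zeta')\in S$. With $s=D+2$, we claim that

$$|A||B|\le C\alpha^{-2s^2}M^D.\tag{13}$$

Draw $\xi_1,\dots,\xi_s\in A$ and $\zeta_1,\dots,\zeta_s\in B$ independently and uniformly. Define

$$\Sigma_\xi=\mathrm{Id}+\sum_{a,b}(\xi_a-\xi_b)(\xi_a-\xi_b)^\top,$$

and define $\Sigma_\zeta$ in the same way.

Two applications of Jensen's inequality show that all $s^2$ pairs $(\xi_a,\zeta_b)$ lie in $S$ with probability at least $\alpha^{s^2}$. On this event we may exchange $\zeta$ and $\zeta'$ in (12), so $|\langle\xi_a-\xi_b,\zeta_{a'}-\zeta_{b'}\rangle|\le CM$ for all indices. Hence $\operatorname{tr}(\Sigma_\xi\Sigma_\zeta)\le CM^2$. The arithmetic–geometric mean inequality gives

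$$\sqrt{\det\Sigma_\xi}\,\sqrt{\det\Sigma_\zeta}\le CM^D.\tag{14}$$

Next, any $D+2$ points are affinely dependent. Choosing the largest coefficient in a dependence expresses some $\xi_a$ as an affine combination of the others, with coefficients in $[-1,1]$.

Let $\Sigma^{(a)}\preceq\Sigma_\xi$ be the matrix formed without $\xi_a$. For a fixed $b\ne a$, the point $\xi_a$ then lies in $\xi_b+(\Sigma^{(a)})^{1/2}B(0,s)$. This ellipsoid is determined by the other points. Its semiaxes are at least $1$, so it contains at most $C\sqrt{\det\Sigma^{(a)}}$ lattice points. A union bound over $a$ yields

$$\mathbb P\big(\sqrt{\det\Sigma_\xi}\le x\big)\le C'x/|A|\qquad(x>0).$$

The same holds for $\zeta$ and $B$. So with positive probability (14) holds while its two factors exceed $\alpha^{s^2}|A|/(3C')$ and $\alpha^{s^2}|B|/(3C')$. This proves (13).

**Step 2: entropy at one scale.** Let $(\xi,\zeta)$ be a random pair in the same lattice boxes, with support satisfying (12). For large $M$, we claim that

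$$H(\xi)+H(\zeta)\le D\log M+C\,I(\xi;\zeta)+C\log\log M.\tag{15}$$

Let $T=(T_1,T_2,T_3)$ record the integer parts of the negative log-probabilities of the realized values of $\xi$, $\zeta$ and $(\xi,\zeta)$. These nonnegative integers have means $O(\log M)$, so $H(T)\le C\log\log M$.

Fix a value of $T$ with probability $\rho$. Let $S$ be the set of pairs giving this value, with projections $A$ and $B$. Then $|A|\le e^{T_1+1}$, $|B|\le e^{T_2+1}$ and $|S|\ge\rho e^{T_3}$. By (13),

$$T_3+\log\rho\le D\log M+2s^2(T_1+T_2-T_3-\log\rho)+C.$$

Averaging bounds $H(\xi,\zeta)$ by $D\log M+2s^2I(\xi;\zeta)+C(1+H(T))$. Adding $I(\xi;\zeta)$ proves (15).

**Step 3: choosing scales.** Let $M=\lceil\exp((\log\beta)^{1/3})\rceil$, and choose $n$ with $M^n\le\beta<M^{n+1}$. For $0\le j,k\le n$, let $X_j$ be the grid cube of side $M^{-j}$ containing $X$. Let $P_k$ be the grid cube of side $M^{n-k}$ containing $P$. Then

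$$h(X|P)+h(P|X)\le H(X_n|P_n)+H(P_n|X_n)-dn\log M.\tag{16}$$

Put $\iota_{jk}=I(X_{j+1};P_{k+1}\mid X_j,P_k)$. The chain rule gives

$$\sum_{j,k<n}\iota_{jk}=I(X_n;P_n\mid X_0,P_0)\le dn\log M.$$

So some integer $n'\in[n-\sqrt n,n]$ satisfies $\sum_{j+k=n'-1}\iota_{jk}\le d\sqrt n\log M$.

Expand both entropies on the right of (16) by the chain rule and drop conditioning. The initial cubes and the last $n-n'$ refinements contribute $O(\sqrt n\log M)$. Thus

$$H(X_n|P_n)+H(P_n|X_n)\le\sum_{j+k=n'-1}\big[H(X_{j+1}|X_j,P_k)+H(P_{k+1}|X_j,P_k)\big]+C\sqrt n\log M.\tag{17}$$

Fix a term and condition on $(X_j,P_k)$. Encode the next two cubes by $\xi,\zeta\in\{0,\dots,M-1\}^d$. Two realizations satisfy

$$X-X'=M^{-j-1}(\xi-\xi'+O(1)),\qquad P-P'=M^{n-k-1}(\zeta-\zeta'+O(1)).$$

The product of these scale factors is $M^{n-n'-1}\ge1/M$, so (12) holds. By (15), the term is at most $d\log M+C\iota_{jk}+C\log\log M$.

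Substitute into (16) and (17). The total error is $O(\sqrt n\log M+n\log\log M)=O((\log\beta)^{3/4})$, which proves part 1.

**Step 4: saving one dimension.** Assume the hypotheses of part 2. Consider a term with $j\ge1$ and $M^{-j-1}\ge\sigma$, and condition as above. Fix one realization $X^\circ$. The hypotheses give $c\le|\nabla\psi(X^\circ)|\le C$. Let $v$ be the unit vector along this gradient, and let $\Pi$ project onto $v^\perp$.

Taylor expansion gives $|\langle v,X-X'\rangle|\le C(\sigma+M^{-2j})\le CM^{-j-1}$. Hence

$$|\langle v,\xi-\xi'\rangle|\le C.\tag{18}$$

Order the two realizations so that $\langle v,P-P'\rangle\ge0$, and let $w$ be the partner of $(X,P)$. The points $X,X',X^\circ$ are within $C/M$ of each other, so $\langle v,w-X'\rangle\le-c$. Therefore

$$-C_0\le\langle w-X',P-P'\rangle\le-c\langle v,P-P'\rangle+C|\Pi(P-P')|.$$

Since $M^{n-k-1}\ge1$, this yields

$$|\langle v,\zeta-\zeta'\rangle|\le C\big(1+|\Pi(\zeta-\zeta')|\big).\tag{19}$$

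Round $\Pi\xi$ and $\Pi\zeta$ to integer vectors in an orthonormal basis of $v^\perp$. By (18) and (19), these determine $\xi$ and $\zeta$, respectively, up to $O(1)$ choices. By (18), they still satisfy (12). Their mutual information is at most $I(\xi;\zeta)$.

Thus (15) applies with $D=d-1$ and saves $\log M$ in this term. There are at least $\log(1/\sigma)/\log M-\sqrt n-2$ such terms, which proves part 2. ∎

#### Proof of Proposition 3

**Step 1: localization.** Let $\ell$ be the least number of the form $2^j\sqrt{L_0\tau}$, with integer $j\ge0$, that is at least $|z_i-z_k|$. Then $\ell\le4$, and $\ell$ takes $O(\log\beta)$ values. Let $Q$ be the grid cube of side $\ell$ containing $z_i$.

Write $\hat\varrho$ for the empirical law of the keys, and $3Q$ for the concentric cube of side $3\ell$. Independence gives $\mathbb P(\ell,Q)\le\hat\varrho(Q)\hat\varrho(3Q)$. By Cauchy–Schwarz, $\sum_Q\sqrt{\mathbb P(\ell,Q)}\le3^{d/2}$ for each $\ell$. Jensen's inequality now gives

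$$H(\chi,\ell,Q)\le\log2+2\log\sum_{\ell,Q}\sqrt{\mathbb P(\ell,Q)}\le C\log L.$$

The pair $(V,W)$ is constant when $\chi=0$. So it suffices to bound its entropy conditionally on $\chi=1$ and on each value of $(\ell,Q)$. Make this conditioning from now on, and fix a key $e\in Q$.

**Step 2: passing to continuous variables.** Given $(i,k)$, draw $X$ and $Y$ independently and uniformly from $E(V)$ and $E(W)$. Put $P=\nabla F(Y)$. The ellipsoids are disjoint and $\nabla F$ is injective, so $I(X;P)=I(V;W)$. Applying (5) to both cells gives

$$2H(V,W)\le h(X|P)+h(P|X)+h(Y)+d\log\beta+C.$$

Lemma 1, (4) and (6) show that $f_e(X)$, $f_e(Y)$ and $f_e(z_k)$ are at most $C\ell^2$. In particular, $Y\in B(e,C\ell)$. By (8) and $|\nabla g_u|=\beta$, the point $Y$ is within $L\tau$ of $\partial K$.

Thus $Y$ lies in the inner boundary layer of width $L\tau$ of the convex body $K\cap B(e,C\ell)$. This body has surface area at most $C\ell^{d-1}$, so the layer has volume at most $CL\tau\ell^{d-1}$. We conclude that

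$$2H(V,W)\le h(X|P)+h(P|X)+(d-1)\log(\beta\ell)+C\log L.\tag{20}$$

**Step 3: monotonicity.** For each realization, $g(x)=\nu+\langle P,Y-x\rangle$ is nonnegative on $K$ by (B3). By (4), $g(m_{ik})\le2\nu$.

The point $m_{ik}$ is a convex combination of keys with weight at least $\omega/2$ on each of $z_i$ and $z_k$. So $g(z_i),g(z_k)\le C$, and then $g(X)\le C$ by (4). It follows that $\langle P,x-X\rangle\le C$ and $\langle P,x-z_k\rangle\le C$ for all $x\in K$. Adding such inequalities for two realizations gives

$$\langle X-X',P-P'\rangle\ge-C,\qquad\langle z_k-X',P-P'\rangle\ge-C.\tag{21}$$

**Step 4: rescaling.** Write $x_\perp$ for the component orthogonal to $e$, and change coordinates by

$$x\mapsto\Big(\frac{x_\perp}\ell,\frac{1-\langle e,x\rangle}{\ell^2}\Big),\qquad P\mapsto\big(\ell P_\perp,-\ell^2\langle e,P\rangle\big).$$

This preserves (21). It also preserves $h(X|P)+h(P|X)$, because the Jacobians are reciprocal. In the new coordinates, $X$ and $z_k$ are bounded and $|P|\le C\beta$. We claim that

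$$h(X|P)+h(P|X)\le-\log(\beta\ell^2)+C\big((\log\beta)^{3/4}+\log L\big).\tag{22}$$

If $\ell=\sqrt{L_0\tau}$, this follows from Proposition 2(1).

Otherwise $|z_i-z_k|>\ell/2$. In the original coordinates, define $\psi(x)=(|x|^2-1)/\ell^2$. In the new coordinates $(x',x_d)$, it equals $|x'|^2-2x_d+\ell^2x_d^2$, which has bounded coefficients.

Put $\sigma=16\tau/\ell^2\in[1/\beta,1]$. By (7), $|\psi(X)|\le\sigma$. Computing the directional derivative in the original coordinates and using (7) again,

$$\langle\nabla\psi(X),z_k-X\rangle=\frac{1-|X|^2-|z_k-X|^2}{\ell^2}\le\frac{2\tau-(\ell/2-3\sqrt\tau)^2}{\ell^2}\le-\frac15.$$

So Proposition 2(2) applies with partner $z_k$ and proves (22).

Up to the stated error, (20) and (22) bound $2H(V,W)$ by $(d-2)\log\beta+(d-3)\log\ell$. The last term is at most a constant, since $d\ge3$ and $\ell\le4$. ∎

## C Proofs of the Results in Section 3

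### C.1 Proof of Proposition 1

We start from the classical neighborly curve [6]

$$\gamma(t)=2^{-1/2}(\cos t,\sin t,\cos2t,\sin2t).$$

For distinct angles $s,s'$, let $R_{ss'}(t)=(1-\cos(t-s))(1-\cos(t-s'))$. Expanding this polynomial gives a unit vector $u_{ss'}\in\mathbb R^4$ with

$$\langle u_{ss'},\gamma(t)\rangle=A_{ss'}-B_{ss'}R_{ss'}(t),\qquad c\le B_{ss'}\le C.\tag{23}$$

The bounds hold because the coefficients of $R_{ss'}$ are bounded and its second harmonic has constant amplitude. Also $A_{ss'}>0$, since $\gamma$ has mean zero.

For $d=4$, take the uniform law on $\gamma$. Since $|\gamma(t)-\gamma(s)|^2\asymp1-\cos(t-s)$, equation (23) gives (1). It also gives (2) for pairs at angular distance at least $\pi\delta$.

Now let $d=2r+2\ge6$, and fix an integer $n\ge1/\delta$. For $a=1,\dots,n$, put $t_a=\pi a/n$. In $\mathbb R^{r-1}\oplus\mathbb R^{r-1}$, define

$$\mathcal W_a=\{(x\cos t_a,x\sin t_a):x\in\mathbb R^{r-1}\},\qquad v_a=(-e_1\sin t_a,e_1\cos t_a),$$

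where $e_1$ is the first coordinate vector. The spaces $\mathcal W_a$ are pairwise complementary. The unit vectors $v_a$ are distinct, and $v_a\perp\mathcal W_a$.

For small $\eta>0$, define $r$-dimensional patches in $S^{d-1}$ by

$$\Phi_a(t,w)=\Big(\sqrt{1-\eta^2-|w|^2}\,\gamma(t),\ \eta v_a+w\Big),\qquad|t-t_a|\le\eta^2,\quad w\in\mathcal W_a,\quad|w|\le\eta^2.$$

They are disjoint and smoothly embedded. Give each patch mass $1/n$, uniformly in its parameters. The first condition of Definition 1 then holds. The constants may depend on $n$ and $\eta$, which stay fixed as $\beta\to\infty$.

**Pairs in one patch.** For patch $a$, take $u=(0,v_a)$. Its inner product with every point of that patch is $\eta$. On patch $b\ne a$, it is at most $\eta\langle v_a,v_b\rangle+\eta^2<\eta$. The patches are separated, so (1) holds.

**Pairs in different patches.** Let $z$ and $z'$ lie in patches $a\ne b$. Consider the $2r$ coordinate tangent vectors at these points, together with $z-z'$. As $\eta\to0$, these $d-1$ vectors converge uniformly to

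$$\gamma'(t_a),\quad\gamma'(t_b),\quad\gamma(t_a)-\gamma(t_b),\quad\text{and bases of }\mathcal W_a\text{ and }\mathcal W_b.$$

A vector $u$ orthogonal to these limits lies in $\mathbb R^4$. The trigonometric polynomial $\langle u,\gamma(t_a)-\gamma(t)\rangle$ has degree at most two and double zeros at $t_a$ and $t_b$. It is therefore a multiple of $R_{t_at_b}$, and $u$ is a multiple of $u_{t_at_b}$. So the limits are linearly independent.

For small $\eta$, there is thus a unit vector $u=u(z,z')$ orthogonal to all $d-1$ vectors. It depends continuously on the pair and tends uniformly to $u_{t_at_b}$ as $\eta\to0$.

By (23), the Hessian of $\langle u,\Phi_a\rangle$ converges uniformly on its domain to

$$\operatorname{diag}\big(-B_{t_at_b}(1-\cos(t_a-t_b)),\ -A_{t_at_b}\mathrm{Id}\big),$$

which is negative definite. So $\langle u,\Phi_a\rangle$ is strongly concave on a convex domain, with a critical point at the parameter of $z$. The same holds on patch $b$ at $z'$, and the two maxima are equal.

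On every other patch, the values are smaller by a positive constant, again by (23). This proves (1) and (2). Pairs in different patches have probability $1-1/n\ge1-\delta$. ∎

### C.2 Proof of Theorem 2

**Step 1: upper bound on the gain.** For $0<\lambda\le1/2$, apply Theorem 1(1) with $t=\lambda/(1-\lambda)$. For $\lambda>1/2$, write

$$(1-\lambda)G_1+\lambda G_2=(1-\lambda)(G_1+G_2)+(2\lambda-1)G_2,\tag{24}$$

and apply parts 1 and 2. For $\lambda=0$, apply part 3.

**Step 2: attaining the bound.** Draw the keys independently from an $(r,\delta)$-neighborly measure $\varrho$. Its ball bounds give $\int e^{-c\beta|z-w|^2}d\varrho(w)\le C\beta^{-r/2}$ for $z\in\mathcal M$. Using the query $z_i$ and Jensen's inequality,

$$\mathbb EG_1\ge-\log\big(1/N+C\beta^{-r/2}\big)\ge\tfrac r2\log\beta-C.\tag{25}$$

For a mixed query, use $u=u(z_i,z_k)$ from Definition 1. By (1), $S_u(z_i)=S_u(z_k)\ge0$. When (2) holds, Jensen's inequality also gives

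$$\mathbb E[S_u(z_i)\mid z_i,z_k]\ge-\log\big(2/N+C\beta^{-r/2}\big).$$

It remains to control the effect of refinement. Put $D_i=\beta\sum_lq_{il}|z_l-z_i|^2$. Since $\bar y_{il}\le q_{il}$ for $l\ne i$, the upper bound in (1) gives

$$S_u\big(\theta\bar z_i+(1-\theta)\bar z_k\big)\ge S_u(z_i)-C(D_i+D_k).$$

Write $D_i$ as a ratio using the weights $e^{-\beta|z_l-z_i|^2/(2\tau')}$, $l\ne i$. Its numerator has expectation at most $CN\beta^{-r/2}$. For the denominator, apply Chernoff's bound to the number of keys within $\sqrt\tau$ of $z_i$. Since $N\ge\beta^d$, the denominator is at least $cN\beta^{-r/2}$ except with probability $e^{-c\beta}$. Always $D_i\le4\beta$, so $\mathbb ED_i\le C$. Therefore

$$\mathbb EG_2\ge(1-\delta)\tfrac r2\log\beta-C.$$

Some dictionary attains at least the expected value of $(1-\lambda)G_1+\lambda G_2$. The equator gives the coefficient $(1-\lambda)\frac{d-2}2$. For even $d$, Proposition 1 gives $\frac{d-2}4$, by letting $\delta\to0$ after $\beta\to\infty$. For $\lambda=0$, use (25) for the uniform law on $S^{d-1}$; that estimate needs only the ball bounds.

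For odd $d\ge5$, applying Proposition 1 inside a hyperplane gives the coefficient $\frac{d-3}4$ mentioned in the limitation discussion.

**Step 3: near-optimal dictionaries.** Suppose $0<\lambda<1/2$, and put $t=\lambda/(1-\lambda)<1$. Near-optimality gives $G_1+tG_2=(\frac{d-2}2+o(1))\log\beta$. Compare this with Theorem 1(1) at the parameters $1$ and $t/2$. The two comparisons give $G_2=o(\log\beta)$, and part 1 follows.

If $\lambda>1/2$, then (24) and Theorem 1 force $G_2=(\frac{d-2}4+o(1))\log\beta$. Theorem 1(1) then gives the bound on $G_1$.

For the entropy claim, let $Q(z)$ be the grid cube of side $\sqrt\tau$ containing $z$. Put $m(z)=\int e^{-\beta|z-w|^2/2}d\hat\varrho(w)$, where $\hat\varrho$ is the empirical law of the keys. Since $J(z_i)\ge-\log m(z_i)$, Jensen's inequality gives

$$H(Q(z_i))-G_1\le\mathbb E\log\frac{m(z_i)}{\hat\varrho(Q(z_i))}\le\log\sum_Q\sup_{z\in Q}m(z)\le C.$$

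The last step holds because $\sum_Q\sup_{z\in Q}e^{-\beta|z-w|^2/2}\le C$ for every $w$. ∎

### C.3 Proof of Corollary 1

For the lower bound, use the construction in C.1 with $\delta<1-\rho$. Choose equally many points in each patch, separated by $C\sqrt\varepsilon$. For $d=4$, use equally spaced points on $\gamma$. We can take order $\varepsilon^{-(d-2)/4}$ points. By (2), at least a fraction $\rho$ of their pairs are $\varepsilon$-edges when $\varepsilon$ is small.

For the upper bound, distinct $\varepsilon$-edges have queries at distance at least $\varepsilon$, as in [9]. So $N\le\varepsilon^{-C}$. Take $\beta=\varepsilon^{-1}\log N$, unrefined labels, $\theta=1/2$ and $t=1$. Assumption 1 then holds.

The query of an $\varepsilon$-edge gives probability at least $1/3$ to each endpoint, so $J(x_{ik})\ge\log(N/3)$. We may therefore take $\mathcal R$ to be the set of $\varepsilon$-edges in Appendix B. Equations (10) and (11) and Proposition 3 give

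$$2\,\mathbb P(\chi=1)\log(N/3)\le\mathbb P(\chi=1)\,\frac{d-2}2\log\beta+o(\log\beta).$$

Since $\mathbb P(\chi=1)\ge\rho/2$ and $\log\beta=(1+o(1))\log(1/\varepsilon)$, the result follows. ∎
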